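# On the radius of convergence of a parameterized multi-step Newton method in total variation denoising

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-step Newton's method; Local convergence; Total variation; Primal–dual system; Smoothing parameter

**Abstract.** We study the undamped $m$-step Newton method with frozen derivative and real parameter $\theta$ on the Chan–Golub–Mulet denoising system, on a fixed grid, as the smoothing parameter $\varepsilon$ tends to zero. For one-dimensional signals and $m\ge2$, the radius of convergence stays bounded away from zero for almost every datum if and only if $|\theta|\ge1$, or $\theta<0$ and $m$ is odd. Newton's method has the same property. For these methods, the radius for the exceptional data has exact order $\varepsilon^{1/3}$. In two dimensions, every member of the family has radius of order $\varepsilon^{1/2}$ on some open set of images. Finally, for nondegenerate data and $\theta\notin[0,1]$, one cycle with $m\ge2$ reduces a small error cubically up to $O(\sqrt\varepsilon)$, whereas for $\theta=1$ the worst-case exponent is two for every $m$.

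## 1. Introduction and review

The total variation model [2] restores a noisy datum $f\in\mathbb R^N$ by minimizing

$$\sum_i\sqrt{|D_iu|^2+\varepsilon}+\frac\lambda2|u-f|^2,\tag{1}$$

where $\lambda>0$, the $D_i:\mathbb R^N\to\mathbb R^{k_i}$ are finitely many linear maps, and $\varepsilon>0$ is a small smoothing parameter. For a *signal*, $D_iu=u_{i+1}-u_i$, $1\le i<N$. For an *image*, $D_iu$ is the vector of forward differences available at the pixel $i$ of a square grid.

Write $D=(D_i)$, $q_i=D_iu$, $\delta=\sqrt\varepsilon$ and $\eta(q)=\sqrt{|q|^2+\varepsilon}$. Chan, Golub and Mulet [3] replace the Euler–Lagrange equation by the system

$$F(u,w)=\Big(\lambda(u-f)+D^Tw,\ \big(q_i-w_i\,\eta(q_i)\big)_i\Big)=0.\tag{2}$$

Its only solution $x_\varepsilon=(u^\varepsilon,w^\varepsilon)$ consists of the minimizer of (1) and $w_i^\varepsilon=q_i^\varepsilon/\eta(q_i^\varepsilon)$.

Amat, Argyros, Busquier, Hernández-Verón and Yañez [1], following [4], use a one-dimensional discretization of this kind to motivate their analysis of a method of Ahmad, Tohidi and Carrasco [5]. Let $\theta\in\mathbb R\setminus\{0\}$ and $s=1/\theta$. Given $x$, put $g(y)=y-F'(x)^{-1}F(y)$. One *cycle* $x\mapsto S(x)=y_m$ of the method can be written as

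$$y_1=g(x),\quad \hat y=x+s(y_1-x),\quad y_2=y_1+\theta^2\big(g(\hat y)-y_1\big),\quad y_{j+1}=g(y_j)\ \ (2\le j<m).\tag{3}$$

Here $y_1$ is the Newton point, and $y_2,\dots,y_m$ agree with [1, (8)–(9)]. The value $\theta=1$ gives the classical frozen Newton method [6]. We include Newton's method as the pair $(\theta,m)=(1,1)$.

Let $\rho(\varepsilon)$ be the largest radius of an open ball about $x_\varepsilon$ from all of whose points the iteration is defined and converges to $x_\varepsilon$. Where the restored signal is flat, the Lipschitz constant of $F'$ has order $\varepsilon^{-1/2}$. We ask:

*For which $(\theta,m)$ does $\rho(\varepsilon)$ nevertheless stay bounded away from zero as $\varepsilon\to0$?*

We call $(\theta,m)$ **admissible** if

$$|\theta|\ge1,\qquad\text{or}\qquad\theta<0\ \text{ and }m\text{ is odd}.\tag{4}$$

Table 1 gives the answer. The notation $\asymp$ means that the quotient lies between two positive constants for small $\varepsilon$.

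**Table 1.** Behavior of $\rho(\varepsilon)$ (Theorems 2–4 and Corollary 1).

| Pair $(\theta,m)$ | Data | Radius |
|---|---|---|
| admissible | almost every signal | $\rho\ge c>0$ |
| admissible | all remaining signals | $\rho\asymp\varepsilon^{1/3}$ |
| not admissible | a nonempty open set of signals | $\rho\asymp\varepsilon^{1/2}$ |
| arbitrary | a nonempty open set of images on a large enough grid | $\rho\asymp\varepsilon^{1/2}$ |

The good behavior of the primal–dual linearization for small $\varepsilon$ was observed experimentally in [3]; see [7] for a related method for sums of norms. Convergence for a fixed smoothing parameter is analyzed in [8] for Huber smoothing and in [9] for $\ell^1$ problems. Parameter-independent preconditioners for the Newton equations are constructed in [10], and [11] studies a semismooth method for a proximal reformulation. We know of no earlier $\varepsilon$-independent convergence ball for (2), even for Newton's method. The local theorem of [1] does not give one in general (Remark 1).

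Two ideas used below have precedents. Near a kink, Newton steps benefit from positive homogeneity, as in semismooth Newton methods [12]. Fractional powers caused by a failure of strict complementarity are familiar from barrier methods [13].

Throughout, steps are undamped and $w$ is not projected onto the unit ball. The positive constants $c,C$ may change from line to line. They may depend on $D,\lambda,f,\theta,m$, but never on $\varepsilon$, which is assumed small.

We use two elementary properties of (3).

**(P1)** The method commutes with affine changes of the unknowns and invertible linear changes of the equations. Unknowns that satisfy a closed square subsystem follow the method for that subsystem.

**(P2)** Suppose that, on a ball about a zero $x^*$, the maps $F'$ and $F'^{-1}$ are bounded and $F'$ is $K$-Lipschitz. Then $\|S(x)-x^*\|\le CK\|x-x^*\|^2$ on a concentric ball smaller by a fixed factor.

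The first is immediate. The second follows from $\|g(y)-x^*\|\le C\|y-x^*\|$ and the identity

$$g(y)-y_1=-F'(x)^{-1}R(y),\qquad R(y)=F(y)-F(x)-F'(x)(y-x),\tag{5}$$

applied at $y=x^*$ and $y=\hat y$.

## 2. Global convergence analysis for an auxiliary equation

We shall see that the *local* behavior of the method on (2) is governed by its *global* behavior on

$$\varphi_a(z)=z-a\,h(z)=0,\qquad h(z)=\sqrt{1+|z|^2},\qquad z,a\in\mathbb R^k,\quad|a|<1.$$

The zero is $p=p(a)=a/\sqrt{1-|a|^2}$. Denote the corresponding cycle by $S_a$, and define

$$H(x,y)=h(x)h(y)-x\cdot y\ge1.$$

The derivative $\varphi_a'(x)=\mathrm{Id}-ax^T/h(x)$ is invertible and multiplies $a$ by $1-a\cdot x/h(x)$. Moreover, $\varphi_a'(x)y-\varphi_a(y)=aH(x,y)/h(x)$. Hence

$$y_1=\frac a{h(x)-a\cdot x}=\frac p{H(x,p)},\qquad g(y)=H(x,y)\,y_1,\qquad y_2=\big[1+\theta^2(H(x,\hat y)-1)\big]y_1.\tag{6}$$

**Theorem 1.**

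(i) *If $(\theta,m)$ is admissible, then $S_a^n(z)\to p$ for all $|a|<1$ and all $z\in\mathbb R^k$.*

(ii) *Otherwise there are $a_0\in(0,1)$ and $l\in\{1,2\}$, depending only on $(\theta,m)$, with the following property. For $k=1$ and $a_0<a<1$, there are $p<\xi_1<\xi_2$ such that $S_a^l(\xi_1)<\xi_1$ and $S_a^l(\xi_2)>\xi_2$.*

**Proof.** The case $a=0$ is linear. Otherwise, (6) shows that one cycle brings every point to the ray of positive multiples of $a$. We may therefore take $k=1$, $0<a<1$ and $x>0$. Then $y_j\ge y_1>0$ for all $j$.

Note that $H(\sinh t,\sinh t')=\cosh(t-t')$. Thus $g$ decreases on $(-\infty,x]$ and increases on $[x,\infty)$. Write $x=\sinh t$, $p=\sinh\alpha$ and

$$h=h(x),\quad\kappa=\cosh(\alpha-t),\quad T=\tanh(\alpha-t),\quad P(y)=h\,h(y)+1+xy.$$

Then $H(x,y)-1=(y-x)^2/P(y)$, so

$$y_1=\frac p\kappa,\qquad d:=y_1-x=hT,\qquad y_2=y_1\Big(1+\frac{d^2}{P(\hat y)}\Big).\tag{7}$$

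The function $P$ increases on $[0,\infty)$, and $P(y)\ge2(1+xy)$ for all $y$.

(i) Admissibility implies $s\le1$. First let $x>p$. Since $x=p\kappa+h(p)\sinh(t-\alpha)>p\kappa$, we have $p^2/x<y_1<p$. Since $y_1|d|<xy_1<P(y_1)$,

$$g(y_1)=y_1+\frac{y_1d^2}{P(y_1)}<y_1+|d|=x.$$

Therefore $g$ is a decreasing map of $[y_1,g(y_1)]$ into itself, fixing $p$. As $s\le1$, we have $\hat y\ge y_1$, and (7) places $y_2$ in this interval. Consequently

$$p^2/x<S_a(x)<x\qquad(x>p).\tag{8}$$

Now let $0<x<p$ and $|s|\le1$. Then $0<T<1$ and $\hat y\ge x-hT$, so

$$P(\hat y)\ge2(h^2-xhT)\ge2xh(1-T)\ge xh(1-T^2)=xh/\kappa^2.$$

By (7),

$$y_2\le\frac p\kappa\Big(1+\frac{\kappa^2hT}x\Big)<p\kappa\,\frac{x+hT}x=\frac{p^2}x.$$

For $y\ge x$ we have $y_1\le g(y)\le\max\{p,y\}$. Hence $x<S_a(x)<p^2/x$.

Together with (8), this shows that for $|\theta|\ge1$ the function $V(x)=|\log(x/p)|$ decreases strictly under $S_a$ away from $p$. Every orbit stays in a compact subset of $(0,\infty)$, and each of its limit points $\bar x$ satisfies $V(S_a\bar x)=V(\bar x)$. The orbit therefore converges to $p$.

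It remains to treat $s<0$ with $m$ odd. For $x>p$ we have $\hat y>x$, so $P(\hat y)\ge2h^2$ and

$$y_2\le p\sqrt{1-T^2}\,(1+T^2/2)\le p.$$

The subsequent points alternate about $p$, whence $p\le S_a(x)<x$. For $0<x<p$ we have $S_a(x)\ge y_1>x$. Every orbit is thus eventually monotone and bounded. Its limit is a fixed point, which must be $p$.

(ii) Now $m\ge2$, and either $s>1$, or $s<-1$ with $m$ even. Let $a\to1$, so that $p\to\infty$, and suppose that $x/p\to\xi>0$. If $y/p\to Y>0$, then $H(x,y)\to\frac12(\xi/Y+Y/\xi)$. In particular,

$$\frac{y_1}p\to Y_1=\frac{2\xi}{1+\xi^2},\qquad\frac{\hat y}p\to\pi(\xi):=\xi\Big(1+s\,\frac{1-\xi^2}{1+\xi^2}\Big).$$

If $\pi(\xi)<0$, then $H(x,\hat y)\ge-x\hat y\to\infty$, and (6) gives $y_2/p\to\infty$. Also, $y/p\to\infty$ implies $H(x,y)\to\infty$, and hence $g(y)/p\to\infty$. Thus

$$\pi(\xi)<0\quad\Longrightarrow\quad S_a(x)/p\to\infty.\tag{9}$$

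If $s>1$, fix $\xi>1$ with $\pi(\xi)<0$ and take $l=1$.

If $s<-1$ and $\xi>1$, then $\hat y>x$. The limits $Y_j=\lim y_j/p$ exist and satisfy

$$Y_1\le Y_2\le\tfrac32Y_1,\qquad Y_{j+1}=\frac{Y_j+\xi^2/Y_j}{1+\xi^2}\quad(j\ge2).$$

By induction, as $\xi\to\infty$, $Y_j$ has order $1/\xi$ for even $j$ and order $\xi$ for odd $j\ge3$. Since $m$ is even and $s<-1$, we can fix $\xi$ so large that $\pi(Y_m)<0$. Apply (9) to the second cycle and take $l=2$.

In both cases, $\xi_2=\xi p$ satisfies $S_a^l(\xi_2)>\xi_2$ for all $a$ near $1$. By (P2), any $\xi_1>p$ close enough to $p$ satisfies the opposite inequality. $\square$

**Lemma 1.** *Fix $\bar a<1$. The following hold uniformly for $|a|\le\bar a$.*

(i) *$S_a$ is Lipschitz on $\mathbb R^k$.*

(ii) *If $s\le1$, then $y_1,\dots,y_m$ are bounded independently of $x$.*

(iii) *If $(\theta,m)$ is admissible, there is $L$ such that $|S_a^L(z)-p|\le\frac14|z-p|$ for all $z$.*

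**Proof.** (i) The matrices $\varphi_a'$ and $\varphi_a'^{-1}$ are bounded, and $\|\varphi_a''(x)\|\le1/h(x)$. All the points in (3), and their images under $\varphi_a$, are $O(h(x))$. Differentiating the substeps successively with respect to $x$ therefore gives bounded derivatives.

(ii) By (6), $|y_1|\le C$ and $|g(y)|\le Cb(y)$, where $b(y)=h(y)-x\cdot y/h(x)$. The function $b$ is $2$-Lipschitz, and $b(\sigma x)\le1+\sigma$ for $\sigma\ge0$. Since $\hat y=(1-s)x+sy_1$, the choice $\sigma=1-s$ bounds $g(\hat y)$ and $y_2$. The choice $\sigma=0$ bounds the later points.

(iii) By (P2), there is $r>0$ such that $|S_a(z)-p|\le\frac14|z-p|$ for $|z-p|\le r$. The relatively open sets $\{(a,z):|S_a^n(z)-p(a)|<r/4\}$ increase with $n$, and by Theorem 1 they cover $\{|a|\le\bar a\}\times\mathbb R^k$. Compactness and (ii) give $L$ with $|S_a^L(z)-p|<r/4$ for all $a$ and $z$. This settles the case $|z-p|\ge r$, and the local estimate settles the other case. $\square$

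## 3. Local convergence analysis

Let $u^*$ minimize (1) for $\varepsilon=0$. Put $Z=\{i:q_i^*=0\}$, let $J$ be its complement, and write $D_Z=(D_i)_{i\in Z}$. The minimizer is characterized by the existence of $w^*$ with

$$\lambda(u^*-f)+D^Tw^*=0,\qquad w_i^*=q_i^*/|q_i^*|\ \ (i\in J),\qquad|w_i^*|\le1\ \ (i\in Z).\tag{10}$$

Split $Z$ into $I=\{i\in Z:|w_i^*|<1\}$ and $B=Z\setminus I$. We use the following conditions.

$(a_1)$ $D_Z$ is onto, so that $w^*$ is unique.

$(a_2)$ $k_i=1$ for $i\in B$.

$(a_3)$ The pair $(\theta,m)$ is admissible.

Conditions $(a_1)$ and $(a_2)$ hold for every signal. We call $f$ *nondegenerate* if $(a_1)$ holds and $B=\emptyset$. Set $\mu=1$ if $B=\emptyset$, and $\mu=\varepsilon^{1/3}$ otherwise.

**Lemma 2.** *Under $(a_1)$, $x_\varepsilon\to(u^*,w^*)$. The numbers $\eta_i=\eta(q_i^\varepsilon)$ satisfy $\eta_i\asymp1$ on $J$, $\eta_i\asymp\delta$ on $I$, and $\eta_i\asymp\varepsilon^{1/3}$ on $B$.*

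**Proof.** The functionals (1) are uniformly strongly convex and converge uniformly, so $u^\varepsilon\to u^*$. Every limit point of the bounded family $w^\varepsilon$ satisfies (10), so $w^\varepsilon\to w^*$. The assertion on $J$ follows, and the one on $I$ follows from

$$1-|w_i^\varepsilon|^2=\varepsilon/\eta_i^2.\tag{11}$$

Put $\Delta u=u^\varepsilon-u^*$, $\Delta w=w^\varepsilon-w^*$ and $E=|\Delta u|+|\Delta w|$. On $J$ we have $w_i^\varepsilon=q_i^\varepsilon/|q_i^\varepsilon|+O(\varepsilon)$. The equation $\lambda\Delta u+D^T\Delta w=0$ and $(a_1)$ then give

$$E\le C(|\Delta u|+\varepsilon),\qquad\lambda|\Delta u|^2=\sum_i(-\Delta w_i\cdot D_i\Delta u).$$

A term with $i\in J$ is at most $C\varepsilon E$, because $q\mapsto q/|q|$ is monotone. A term with $i\in I$ is at most $C\delta E$. For $i\in B$, let $\sigma_i=1-|w_i^\varepsilon|\le E$. The term is at most $\sigma_i|q_i^\varepsilon|$, which by (11) is at most $\delta\sqrt{\sigma_i}\le\delta\sqrt E$.

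Hence $E^2\le C(\delta\sqrt E+\varepsilon^2)$, and so $E\le C\varepsilon^{1/3}$. For $i\in B$ this gives both $\eta_i\le C\varepsilon^{1/3}$ and $\varepsilon/\eta_i^2\le2\sigma_i\le C\varepsilon^{1/3}$. $\square$

Assume $(a_1)$ and $(a_2)$. We now compare (2) with a decoupled system. From here on, $e=(\Delta u,\Delta w)=x-x_\varepsilon$, and iterates are measured from $x_\varepsilon$. Let $\Phi(e)$ be $F(x_\varepsilon+e)$ with each row $i\notin I$ divided by $\eta_i$. Define

$$A_i=\frac{\mathrm{Id}-w_i^\varepsilon(w_i^\varepsilon)^T}{\eta_i},\qquad\Lambda e=\Big(\lambda\Delta u+D^T\Delta w,\ (A_iD_i\Delta u-\Delta w_i)_{i\notin I},\ (D_i\Delta u)_{i\in I}\Big).$$

The $A_i$ are positive semidefinite. They are bounded for $i\notin I$, by Lemma 2 and because $A_i=\varepsilon/\eta_i^3$ on $B$.

The map $\Lambda$ is invertible for any choice of positive semidefinite $A_i$. Indeed, $\Lambda e=0$ implies

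$$\lambda|\Delta u|^2+\sum_{i\notin I}A_iD_i\Delta u\cdot D_i\Delta u=0,$$

so $\Delta u=0$, and then $\Delta w=0$ by $(a_1)$. By compactness, $\Lambda$ and $\Lambda^{-1}$ are bounded uniformly in $\varepsilon$. We may thus use the norm $\|e\|=|\Lambda e|$.

Let $\Psi(e)$ have the same first two groups of components as $\Lambda e$, and the components

$$\Psi_i(e)=q_i-w_i^\varepsilon\eta(q_i)=\delta\,\varphi_{w_i^\varepsilon}(q_i/\delta)\qquad(i\in I).$$

In the coordinates $\Lambda e$, the map $\Psi$ is a product of an identity map and translated, rescaled copies of the maps of Section 2, with $|w_i^\varepsilon|\le\bar a<1$. In particular, $\Psi'$ and $\Psi'^{-1}$ are bounded, $\Psi(0)=0$, and $\|e\|\le C|\Psi(e)|$.

**Lemma 3.** *Assume $(a_1)$ and $(a_2)$. For $\|e\|\le c\mu$, the cycle from $e$ is defined and $\|e\|\le C|\Phi(e)|$. If $y_j$ and $y_j^\Psi$ are the substeps for $\Phi$ and $\Psi$, then*

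$$\|y_j\|\le C\|e\|,\qquad\|y_j-y_j^\Psi\|\le C(\delta+\|e\|/\mu)\|e\|,\qquad\|y_m\|\le C\|e\|^2/\delta.\tag{12}$$

*If $s\le1$, then also*

$$\|y_j\|\le C(\delta+\|e\|^2/\mu)\qquad(1\le j\le m).\tag{13}$$

**Proof.** For $i\in I$ we have $\Phi_i-\Psi_i=-\Delta w_i\,\eta(q_i)$, whose derivative is $O(\delta+\|e\|)$. For $i\notin I$, $\Psi_i$ is the linearization of $\Phi_i$ at $0$, and the second derivatives of $q_i-w_i\eta(q_i)$ are bounded for $\|e\|\le c\mu$. This is clear on $J$. On $B$, the nonzero ones are $-q_i/\eta(q_i)$ and $-w_i\varepsilon/\eta(q_i)^3$, and $\eta(q_i)\asymp\varepsilon^{1/3}$ on the ball. Hence

$$\|\Phi'(e)-\Psi'(e)\|\le C(\delta+\|e\|/\mu).$$

For small $c$ and $\varepsilon$, it follows that $\Phi'$ and $\Phi'^{-1}$ are bounded and that $\|e\|\le C|\Phi(e)|$. For $y,y'=O(\|e\|)$, the two maps $g$ frozen at $e$ satisfy

$$\|g_\Phi(y)\|\le C\|y\|,\qquad\|g_\Phi(y)-g_\Psi(y')\|\le C\|y-y'\|+C(\delta+\|e\|/\mu)\|y\|.$$

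After decreasing $c$, induction over the substeps gives the first two estimates in (12). The third is (P2), since $\Phi'$ is $C/\delta$-Lipschitz. Finally, Lemma 1(ii) gives $\|y_j^\Psi\|\le C\delta$ for $s\le1$, which proves (13). $\square$

**Theorem 2.** *Suppose that $(a_1)$–$(a_3)$ hold. If $B=\emptyset$, then $\rho(\varepsilon)\ge c>0$ for all small $\varepsilon$. If $B\ne\emptyset$, then $\rho(\varepsilon)\asymp\varepsilon^{1/3}$.*

**Proof.** By (P1) and Lemma 1, the cycle $S_\Psi$ is uniformly Lipschitz, and $\|S_\Psi^L(e)\|\le\frac14\|e\|$ with $L$ independent of $\varepsilon$. Applying (12) to $L$ consecutive cycles, we obtain

$$\|S_\Phi^L(e)\|\le\Big(\tfrac14+C(\delta+\|e\|/\mu)\Big)\|e\|\le\tfrac12\|e\|\qquad(\|e\|\le c\mu)\tag{14}$$

for small $c$ and $\varepsilon$. The intermediate iterates are $O(\|e\|)$. Thus $\rho(\varepsilon)\ge c\mu$.

Now let $i\in B$. Starting from $x_\varepsilon$, change only $w_i$, to $w_i^\varepsilon+\tau$. Eliminating the increments of $w$ from the Jacobian at this point leaves the matrix

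$$M-\frac{\tau w_i^\varepsilon}{\eta_i}D_i^TD_i,\qquad M=\lambda\,\mathrm{Id}+\sum_jD_j^TA_jD_j.$$

It is singular when

$$\frac{\tau w_i^\varepsilon}{\eta_i}=(D_iM^{-1}D_i^T)^{-1}=\min\{v\cdot Mv:D_iv=1\}.$$

By $(a_1)$, there is a fixed $v$ with $D_iv=1$ and $D_Iv=0$, so the minimum is bounded. Since $|w_i^\varepsilon|\to1$, the Jacobian is singular for some $|\tau|\le C\eta_i\le C\varepsilon^{1/3}$. The method is undefined there. $\square$

## 4. Sharpness of the conditions

We show that neither $(a_3)$ nor $(a_1)$ can be omitted. Both proofs use the same rescaling.

Suppose that (10) holds with $B=\emptyset$, and that $z^*=(p(w_i^*))_{i\in I}$ belongs to the range $W$ of $D_I$. The latter is automatic under $(a_1)$. Let $V=\ker D_I$, and write $u=v+\delta D_I^+z$, where $v\in V$, $z\in W$ and $D_I^+$ is the pseudoinverse. Dividing the rows $i\in I$ of (2) by $\delta$ gives

$$G_\delta(v,z,w)=\Big(\lambda(u-f)+D^Tw,\ \big(z_i-w_ih(z_i)\big)_{i\in I},\ \big(q_j-w_j\sqrt{|q_j|^2+\delta^2}\big)_{j\in J}\Big).$$

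For $v$ near $u^*$ and bounded $z$, this is smooth in the unknowns, in $f$, and in $\delta$ near $0$. The map $G_0$ vanishes at $X^*=(u^*,z^*,w^*)$ and has a triangular structure:

1. The $V$-component of the first equation and the rows $j\in J$ form a closed system for $(v,w_J)$. Its Jacobian at $(u^*,w_J^*)$ is invertible, since eliminating $w_J$ leaves a positive definite operator on $V$.
2. The $V^\perp$-component is linear and prescribes $D_I^Tw_I$ in terms of $w_J$.
3. The remaining rows are $\varphi_{w_i}(z_i)=0$, $i\in I$.

Under $(a_1)$, it follows that $G_0'(X^*)$ is invertible.

Whenever $G_0'(X^*)$ is invertible, the implicit function theorem places the zero of $G_\delta$ within $O(\delta)$ of $X^*$. By (P2), this zero has a convergence ball of fixed radius in the variables $(v,z,w)$. Hence, for every $(\theta,m)$,

$$\rho(\varepsilon)\ge c\delta.\tag{15}$$

The same theorem shows that this configuration, with the same set $I$, persists for all nearby $f$.

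**Theorem 3.** *Suppose that $(\theta,m)$ is not admissible, and let $a_0$ be as in Theorem 1. If $f$ is nondegenerate and $|w_i^*|>a_0$ for some $i\in I$, then $\rho(\varepsilon)\asymp\varepsilon^{1/2}$. In fact, for small $\varepsilon$ the method has a point of period at most two, different from $x_\varepsilon$, within $O(\varepsilon^{1/2})$ of $x_\varepsilon$.*

**Proof.** Put $a=|w_i^*|$ and take $l,\xi_1,\xi_2$ from Theorem 1(ii). Write $z_i=\xi w_i^*/a+z^\perp$ with $z^\perp\perp w_i^*$. Let $b$ be the deviation from $X^*$ of all the unknowns other than $z_i$.

For $\delta=0$, the unknowns $b$ satisfy a closed system with a regular zero at $b=0$. If $b=0$, then $z_i$ follows the method for $\varphi_{w_i^*}$, and (6) gives $z^\perp=0$ after one cycle. Consider the box

$$|b|_\infty\le r^2,\qquad|z^\perp|_\infty\le r,\qquad\xi_1\le\xi\le\xi_2.$$

For small $r$ and $\delta$, by smoothness and (P2), $l$ cycles are defined on this box and produce a point with

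$$b'=O(|b|^2+\delta),\qquad(z^\perp)'=O(|b|+\delta),\qquad\xi'=S_a^l(\xi)+O(r+\delta).$$

Fix $r$ small, and then let $\delta$ be small. Each component of $(b'-b,(z^\perp)'-z^\perp,\xi'-\xi)$ has opposite signs on the two corresponding faces of the box. By the Poincaré–Miranda theorem [14], a continuous map with this property has a zero in the box.

At that zero, $|b|\le C(|b|^2+\delta)$, so $b=O(\delta)$. In the original variables this periodic point is within $O(\delta)$ of $x_\varepsilon$. It differs from $x_\varepsilon$ because $\xi\ge\xi_1>p(a)$. The lower bound is (15). $\square$

**Corollary 1.** *For signals of any fixed length $N\ge2$, the inequality $\liminf_{\varepsilon\to0}\rho(\varepsilon)>0$ holds for almost every $f$ if and only if $(\theta,m)$ is admissible. In that case $\rho(\varepsilon)\asymp\varepsilon^{1/3}$ for every remaining $f$.*

**Proof.** Fix $I,B,J$ and the signs of $w^*$ on $B\cup J$. Then $f=u^*+D^Tw^*/\lambda$ lies in an affine space of dimension $(N-|Z|)+|I|=N-|B|$. Thus $B=\emptyset$ outside finitely many hyperplanes, and Theorem 2 gives the assertions for admissible pairs. For the other pairs, take $u^*$ constant and $a_0<|w^*|_\infty<1$. The resulting $f$ form a nonempty open set to which Theorem 3 applies. $\square$

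**Remark 1.** The ball in [1, Theorem 1] satisfies $\|F'(x_\varepsilon)^{-1}F'(x)-\mathrm{Id}\|<1$. Let $f$ be nondegenerate, with $|w_i^*|>1/2$ for some $i\in I$. Let $X$ be $X^*$ with $z_i$ replaced by $-Kw_i^*$. Then $G_0'(X^*)^{-1}G_0'(X)$ has an eigenvalue tending to $1/(1-|w_i^*|)>2$ as $K\to\infty$. For a fixed large $K$, an eigenvalue of modulus greater than two persists for small $\delta$. That ball therefore has radius $O(\sqrt\varepsilon)$, whereas Theorem 2 gives a fixed radius for admissible pairs.

In an image, flat regions may contain loops, and then $(a_1)$ fails.

**Theorem 4.** *For every pair $(\theta,m)$, including Newton's method, and every sufficiently large square grid, there is a nonempty open set of images for which (10) holds with $B=\emptyset$ and $\rho(\varepsilon)\asymp\varepsilon^{1/2}$.*

**Proof.** If the pair is not admissible, choose $u^*$ with exactly one vanishing block $i$. Choose $a_0<|w_i^*|<1$ and define $f$ by (10). Theorem 3 applies to this and all nearby data. We now assume that the pair is admissible.

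*The image.* The block at $i\in\mathbb Z^2$ involves the pixels $T_i=\{i,i+e_1,i+e_2\}$. Two distinct such triples meet, in exactly one pixel, when their indices differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. We call these indices neighbors. For $n\ge2$, take the hexagonal ring

$$I=\{i:\max(|i_1|,|i_2|,|i_1+i_2|)=n\},$$

placed well inside the grid. It has $6n$ elements, each with exactly two neighbors in $I$.

Let $u^*$ vanish on $\bigcup_{i\in I}T_i$ and take distinct nonzero values elsewhere. An index outside $I$ has at most three neighbors in $I$, and these are consecutive among its six neighbors. Their triples cover at most two of its three pixels. Hence $Z=I$.

The differences in $D_I$ form a connected graph with $12n$ edges and $12n$ vertices, whose unique cycle passes through every $T_i$. Thus $\ker D_I^T$ is spanned by a vector $\gamma$ with $|\gamma_i|\in\{1,\sqrt2\}$, and $W=\gamma^\perp$. Choose an index $o$ inside a horizontal side of the ring, so that $|\gamma_o|=1$. Set

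$$w_i^*=-\gamma_i/2\quad(i\in I\setminus\{o\}),\qquad w_o^*=a\gamma_o,$$

where $a\in(0,1)$ is determined by $\sum_I\gamma_i\cdot p(w_i^*)=0$. Then $z^*\in W$, and $a\to1$ as $n\to\infty$. Define $w_J^*$ and $f$ by (10).

*The Jacobian.* Consider points with $(v,w_J)=(u^*,w_J^*)$ and with each $w_i$, $i\in I$, parallel to $\gamma_i$. Put $\beta_i=1-w_i\cdot z_i/h(z_i)$. By the triangular structure, $\det G_0'$ is a fixed nonzero multiple of the determinant of

$$(\dot z,\dot t)\longmapsto\Big(\big((\mathrm{Id}-w_iz_i^T/h(z_i))\dot z_i-h(z_i)\gamma_i\dot t\big)_{i\in I},\ \sum_I\gamma_i\cdot\dot z_i\Big).$$

When no $\beta_i$ vanishes, this determinant equals

$$\mathcal D=\Big(\prod_I\beta_i\Big)\sum_I\frac{h(z_i)|\gamma_i|^2}{\beta_i}.$$

It is positive if all $|w_i|<1$. In particular, (15) holds.

*The first cycle.* Start the method for $G_0$ at $(u^*,0,w^*)$. Throughout the cycle, $(v,w_J)$ stays fixed and $w_I=w_I^*+t\gamma$ for some $t$. Put $Q_i=w_i(h(z_i)-1)$. By (3) and (5), each substep solves

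$$z_i=w_i+r_i,\qquad t=-\frac{\sum_I\gamma_i\cdot(w_i^*+r_i)}{\sum_I|\gamma_i|^2},$$

where $r=0$ for $y_1$, $r=\theta^2Q(\hat y)$ for $y_2$, and $r=Q(y_j)$ for $y_{j+1}$, $j\ge2$.

Let $n\to\infty$ with $\theta,m$ fixed. Induction over the substeps gives $r_o=O(1)$, $r_i=O(n^{-2})$ for $i\ne o$, and $t=\frac12+O(1/n)$. Hence $w_i,z_i=O(1/n)$ for $i\ne o$ at every $y_j$, while $w_o\to\frac32\gamma_o$ and $z_o\to\zeta_j\gamma_o$, where

$$\zeta_1=\tfrac32,\qquad\zeta_2=\tfrac32+\theta^2\big(1+\tfrac s2\big)\big(h(\tfrac{3s}2)-1\big),\qquad\zeta_{j+1}=\tfrac32h(\zeta_j)\quad(j\ge2).$$

We have $\zeta_m\ge\frac32$; for $m=2$ this uses $|s|\le1$. At $y_m$, therefore, $\beta_o$ tends to a limit at most $1-9/(2\sqrt{13})<0$, and the other $\beta_i$ tend uniformly to $1$. The sum in $\mathcal D$ tends to $+\infty$. Fix $n$ so large that $\mathcal D<0$ at $y_m$.

*Conclusion.* For small $\delta$ and all nearby data, let $(v_\delta,z_\delta,w_\delta)$ be the zero of $G_\delta$. Put $X_\tau=(v_\delta,\tau z_\delta,w_\delta)$ for $0\le\tau\le1$. By continuity, the first cycle is defined at every $X_\tau$, and $\det G_\delta'(S(X_\tau))$ has opposite signs at $\tau=0$ and $\tau=1$. For some $\tau$, the second cycle is thus undefined. In the original variables, $X_\tau$ is within $O(\delta)$ of $x_\varepsilon$. $\square$

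## 5. Computational efficiency

For fixed $\varepsilon$, every member with $m\ge2$ has order at least $m+1$ [5]. The efficiency index in [1] is built on this order and does not distinguish the values of $\theta$. Estimates that are uniform in $\varepsilon$ do distinguish them.

**Theorem 5.**

(i) *Assume $(a_1)$–$(a_3)$ and $\|x-x_\varepsilon\|\le c\mu$. For $0<\tau<1/2$, an error at most $\tau$ is reached within $2\log_2\log_2(1/\tau)+C$ cycles.*

(ii) *Let $f$ be nondegenerate, $m\ge2$ and $\theta\notin[0,1]$. For $\|x-x_\varepsilon\|\le c$,*

$$\|S(x)-x_\varepsilon\|\le C\big(\|x-x_\varepsilon\|^3+\sqrt\varepsilon\big).\tag{16}$$

(iii) *For nondegenerate $f$, $\theta=1$ and any $m$, (16) holds with exponent $2$. There are nondegenerate signals for which it fails with every larger exponent.*

**Proof.** (i) Let $e_n$ be the error after $n$ cycles. By (13), $\|e_{n+1}\|\le C_1\max\{\|e_n\|^2/\mu,\delta\}$. If $c\le1/(2C_1)$, then $C_1\|e_n\|/\mu\le2^{-2^n}$ until the error first becomes at most $C_1\delta$.

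Let $C_2$ be the constant in the last estimate of (12). By (14), a bounded number of further cycles gives $C_2\|e_n\|/\delta\le1/2$. From then on, each cycle reduces this quantity to at most its square. Adding the lengths of the three stages proves (i).

(ii) Put $E=\|x-x_\varepsilon\|$. By Lemma 3 and the bound $\|g_\Phi(y)\|\le C\|y\|$, it suffices to show that $F(y_2)=O(E^3+\delta)$. By (13), $y_2-y_1=O(E^2+\delta)$. By (5),

$$F(x)+F'(x)(y_2-x)=-\theta^2R(\hat y),\qquad F(y_2)=R(y_2)-\theta^2R(\hat y).\tag{17}$$

In the linear rows and the rows $j\in J$, Taylor's formula bounds the last expression by $C(E\|y_2-y_1\|+E^3)$, as required.

Fix $i\in I$ and omit this index. Let $q,w$ be the values at $x$, and put $\eta=\eta(q)=O(E+\delta)$ and $\nu=q/\eta$. The row of $F(x)+F'(x)(y-x)$ equals

$$(\mathrm{Id}-w\nu^T)\,q(y)-\eta\,(w(y)-w)-w\varepsilon/\eta.\tag{18}$$

It vanishes at $y_1$, and $|w|$ is bounded away from $1$. Hence $q(y_1)=O(|q|E+\delta)$.

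Let $\hat q,\hat w$ be the values at $\hat y$. Up to $O(\delta)$, we have $\hat q=(1-s)q+O(|q|E)$. Since $1-s>0$, such a vector makes an angle $O(E)$ with $q$. Using $0\le\eta(q')-|q'|\le\delta$ for all $q'$, we obtain

$$\eta(\hat q)-\nu\cdot\hat q=O(\eta E^2+\delta),\qquad\eta-\nu\cdot\hat q=s\eta+O(\eta E+\delta).$$

By (18), the row of $R(\hat y)$ is

$$-\hat w\big(\eta(\hat q)-\nu\cdot\hat q\big)+(\hat w-w)(\eta-\nu\cdot\hat q)+w\varepsilon/\eta=s^2\eta\,(w(y_1)-w)+O(E^3+\delta).$$

Substituting this into the first identity of (17) gives

$$(\mathrm{Id}-w\nu^T)\,q(y_2)=\eta\,\big(w(y_2)-w(y_1)\big)+O(E^3+\delta)=O(E^3+\delta).$$

Thus $q(y_2)$, and with it the row of $F(y_2)$, is $O(E^3+\delta)$.

(iii) The estimate with exponent $2$ is (13). For sharpness, take $N=2$, $\lambda=2$ and $f=(-a/2,a/2)$ with $0<a<1$. Then $u^*=0$ and $w^*=a$, and the linear equations impose $w=a-q$ at every $y_j$.

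Start at $u=(\tau/2,-\tau/2)$, $w=a-\tau$, with $\tau>0$ small, and let $\varepsilon\to0$. By (18) and (3), the limiting values of $q$ are

$$q(y_1)=\frac{\tau^2}{1+a},\qquad q(y_{j+1})=q(y_j)\,\frac{2a-q(y_j)}{1+a}.$$

Therefore $q(y_m)\sim(2a)^{m-1}(1+a)^{-m}\tau^2$ as $\tau\to0$, while the limiting initial error has order $\tau$. $\square$

In particular, the value $\theta=2$ used in the experiment reported in [1] has, on nondegenerate data and for every $m\ge2$, both an $\varepsilon$-independent convergence ball and the cubic estimate (16). It uses as many evaluations and factorizations as $\theta=1$, for which (16) can fail.
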